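# The Limits of Editing by Example

Claude

*Autonomous unpublished manuscript*

A gap program is a search-and-replace rule that an editor can synthesize from input/output examples. Nix showed that deciding whether such a program exists is NP-complete for three examples. He split synthesis into stages that take polynomial time when the number of examples is fixed, and he left open the complexity of one stage, gap insertion. This paper shows that synthesis is NP-complete already for two examples over two letters, and that neither number can be lowered. It also shows that gap insertion is NP-complete over two letters, even with no limit on the number of gaps.

For a fixed number $n\ge2$ of samples of length at most $l$, we reduce the exponent of $l$ from $3n+1$ to $n$ for finding a descriptive pattern, and from $3n+4$ to $n+1$ for gap insertion, up to logarithmic factors. Assuming the Orthogonal Vectors hypothesis for the corresponding number of lists, or a weaker hypothesis about formulas, these exponents are optimal over two letters. Under the same assumption, so is the exponent $n$ of Nix's replacement algorithm.

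Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; I.2.2 [**Artificial Intelligence**]: Automatic Programming

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Gap insertion, gap programs, lower bounds

## 1. INTRODUCTION

Suppose that a user who is tidying a list of names makes two changes by hand:

```
Lovelace, Ada;    ⇒   Ada Lovelace
Hopper, Grace;    ⇒   Grace Hopper
```

An editing by example system of the kind built by Nix [15] generalizes such changes to a *gap program*:

```
-1- ,␣ -2- ;      ⇒   -2- ␣ -1-
```

Each numbered *gap* on the left absorbs text up to the first occurrence of the constant that follows it. The right side assembles the output from constants and the absorbed text.

Nix's system works in three stages. It finds a common subsequence of the inputs, inserts gaps into it to obtain a pattern, and looks for a replacement expression. The middle stage is harder than it looks. Take the common subsequence `ab` of the samples

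```
acb
acbab
```

The first sample requires a gap between `a` and `b`. The second forbids one, since that gap would stop at the first `b` and leave the rest of the sample unmatched. Nix suspected that gap insertion is NP-hard, but reported that he could not classify it [15, Section 4.1].

We settle this question, and we determine how far three of his running times and his three-example hardness theorem can be improved. In Table I, $n$ is the number of samples, $l$ bounds their lengths, and $k$ is the number of gaps.

**Table I.** Running times are for fixed $n\ge2$. All our lower bounds hold over $\{0,1\}$. Those marked † assume the hypotheses of Section 2, which follow from the Orthogonal Vectors hypotheses.

| Problem | Nix [15] | This paper |
|---|---|---|
| Existence of a program | NP-complete for three examples | NP-complete for two |
| Gap insertion, $n$ unbounded | open | NP-complete |
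| Gap insertion, fewest gaps | $O(l^{3n+4}\log l)$ | $O(l^{n+1}\log^{n+2}l)$; not $O(l^{n+1-\varepsilon})$† |
| Descriptive pattern | $O(l^{3n+1}\log l)$ | $O(l^{n}\log^{n+1}l)$; not $O(l^{n-\varepsilon})$† |
| Replacement expression | $O(k^nl^n)$ | not $k^{O(1)}l^{n-\varepsilon}$† |

## 2. WHAT SORT OF LOWER BOUNDS?

Gap patterns are relatives of the pattern languages of Angluin [4] and Shinohara [16], but they parse deterministically, and our NP-hardness proofs depend on this. Other string synthesis problems are known to be hard. Mayer, Hamza, and Kunčak [13] prove NP-completeness for tree-to-string transducers. Hamza and Kunčak [10] prove NP-hardness for string transducers from a single example when the number of states is limited. Our two NP-completeness theorems put no limit on the size of the answer.

Maier [12] showed that the longest common subsequence (LCS) problem is NP-hard. Tight conditional bounds for a fixed number of strings were given by Abboud, Backurs, and Vassilevska Williams [1], over an alphabet that grows with the number of strings, and by Bringmann and Künnemann [7] for two binary strings. These results concern the cost of finding the constants of a pattern. We show that the same exponent is needed when the constants are one of the samples and only the gaps remain to be placed.

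Our bounds on exponents are reductions from the *$n$-list formula problem*. An instance consists of $n$ lists of $N$ bit vectors each, and a formula with binary AND and OR gates and $m$ leaves. Each leaf reads one bit, possibly negated, of the vector chosen from one specified list. The vectors have at most $m$ bits. The question is whether some choice of one vector from each list makes the formula true. The two-list case is used by Abboud and Bringmann [2], following [3].

**Hypothesis $H_n$** ($n\ge2$). *For no $\varepsilon>0$ can the $n$-list formula problem be solved in time $N^{n-\varepsilon}m^{O(1)}$.*

The $n$-Orthogonal Vectors problem is the special case in which the formula says that, in each coordinate, some chosen vector has a zero. So the $n$-Orthogonal Vectors hypothesis implies $H_n$. Moreover, splitting variables into $n$ groups as in Williams [17] shows that a failure of $H_n$ would decide satisfiability of arbitrary formulas with $v$ variables and $m$ leaves in time $(2-\delta)^vm^{O(1)}$, for some $\delta>0$.

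We do not assume the Exponential Time Hypothesis or its strong form, both of which have recently been reported false. Chukhin [8] notes that those developments are not known to refute the Orthogonal Vectors hypotheses.

Our comparisons are with the statements in [15]. Their proofs are in Nix's earlier dissertation [14], which we have not consulted and do not use.

## 3. GAP PROGRAMS

We use the definitions of [15], and write $\lambda$ for the empty string. A *gap pattern* is an expression $G=s_0g_1s_1\cdots g_ks_k$ with distinct gap symbols $g_i$ and constant strings $s_i$. The constants are nonempty, except that $s_0$ may be empty when $k>0$. Put $c(G)=s_0s_1\cdots s_k$.

A string $\alpha$ is *legal* for $g_i$ if the first occurrence of $s_i$ in $\alpha s_i$ is the one at the end. The pattern *matches* $x$ if $x=s_0\alpha_1s_1\cdots\alpha_ks_k$ with each $\alpha_i$ legal for $g_i$. The string $\alpha_i$ is then unique, and we call it the *content* of $g_i$. The empty string is always legal, so $G$ matches $c(G)$.

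A *gap program* $G\Rightarrow R$ has in addition a *replacement expression* $R$, a string of letters and gap symbols of $G$. It maps each string matched by $G$ to the result of substituting the gap contents into $R$.

A pattern is *descriptive* for a set $S$ if it matches all of $S$, has the most constant symbols subject to this, and has the fewest gaps subject to both. A *gap insertion* for a string $c$ and a set $S$ is a pattern $G$ with $c(G)=c$ that matches all of $S$.

A sequence of nonempty strings $s_1,\dots,s_k$ *embeds* in $x$ if they occur in $x$ in that order without overlapping. The *leftmost embedding* puts each string at its first occurrence after the end of the preceding one.

LEMMA 1. *If $s_1,\dots,s_k$ has an embedding in $x$, then the leftmost embedding exists and places each $s_i$ no later. The pattern $g_1s_1\cdots g_ks_k$ matches $x$ if and only if the leftmost embedding exists and ends at the end of $x$.*

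PROOF. The first statement follows by induction on $i$. The second restates the definition of legality. ∎

## 4. SYNTHESIZING GAP PROGRAMS FROM TWO EXAMPLES

A single example with nonempty input is itself a gap program. Over a one-letter alphabet only $\lambda$ is legal, so every pattern matches exactly one string and synthesis is again trivial. Both numbers in the following theorem are therefore the least possible, unless P = NP.

THEOREM 1. *Deciding whether some gap program agrees with two given input/output pairs is NP-complete, even over $\{0,1\}$.*

The problem is in NP. A matching pattern has at most as many constant symbols, and at most as many gaps, as the first input has symbols. After we delete from $R$ the gaps that are empty in both examples, $R$ is no longer than the two outputs together.

For hardness we reduce from 3-SAT. The second example will ask only that a run of 1s be deleted. This forces the program to build the first output entirely from fragments of the first input, and legality controls which fragments can be had at the same time.

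### 4.1 Choosing a Dictionary

Take a formula with $v$ variables and $m\ge1$ clauses of three literals each. Introduce *tokens* $a_i,b_i$ for each variable $i$, and $p_{j0},\dots,p_{j3}$ for each clause $j$. If the literals of clause $j$ involve the variables $i_1,i_2,i_3$, put

$$W_j=p_{j0}\,a_{i_1}b_{i_1}\,p_{j1}\,a_{i_2}b_{i_2}\,p_{j2}\,a_{i_3}b_{i_3}\,p_{j3},\qquad W=W_1\cdots W_m .$$

For $r=1,2,3$ write $W_j=U_{jr}T_{jr}V_{jr}$. Here $U_{jr}$ ends with $p_{j,r-1}$, and $T_{jr}$ is $a_{i_r}$ if the $r$th literal is positive and $a_{i_r}b_{i_r}$ if it is negative.

The *dictionary* of a truth assignment consists of all the words $U_{jr}$ and $V_{jr}$, the word $a_i$ for each true variable, and the word $a_ib_i$ for each false variable.

LEMMA 2. *An assignment satisfies the formula if and only if $W$ is a concatenation of words from its dictionary.*

PROOF. If the $r$th literal of clause $j$ is true, then $U_{jr}$, $T_{jr}$, and $V_{jr}$ are all in the dictionary. This gives one direction.

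Conversely, take a factorization of $W$, and suppose that a factor starts where $W_j$ starts. It begins with $p_{j0}$, so it is some $U_{jr}$. The next factor begins with $a_{i_r}$, so it is the word of that variable. What remains of $W$ begins with $b_{i_r}p_{jr}$ if the variable is true, and with $p_{jr}$ if it is false. In either case the only dictionary word that could come next is $V_{jr}$.

But $V_{jr}$ begins with $b_{i_r}$ exactly when the literal is positive. Hence the literal is true, and this third factor ends where $W_j$ ends. Induction on $j$ completes the proof. ∎

### 4.2 The Two Examples

Number the tokens $1,\dots,M$. The *name* of token $e$ is $\nu(e)=0^e10^{M+1-e}$. Names are distinct, have equal length, and begin and end with 0.

Call the tokens $a_i$ *light* and all others *heavy*. The *marker* of a light token is 1, and that of a heavy token is 11. Let $h(e)$ be the marker of $e$ followed by its name, and extend $h$ to words by concatenation. Then $h$ is a prefix code, and no string $h(w)$ contains 111.

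List the words $a_ib_i$, $U_{jr}$, and $V_{jr}$ as $w_1,\dots,w_B$, and call them *blocks*. Put

$$x=(01)^{2v}0\;111\;h(w_1)\;111\;h(w_2)\;111\cdots h(w_B)\;111,\qquad K=3(B+1)+2v .$$

The displayed copies of 111 are the *separators*. The examples are

$$x\Rightarrow h(W)\qquad\text{and}\qquad 1^K\Rightarrow\lambda .$$

(1) *From an Assignment to a Program.* Suppose that a satisfying assignment has $f$ false variables. Form a pattern from the following constants, with a gap before each.

- Begin with $2f$ constants 1 and one constant 111. These consume $x$ through the first separator.
- Then go through the blocks in order. For the block $a_ib_i$ of a true variable, use the constants 11 and 111. The two gap contents are $h(a_i)$ and $\nu(b_i)$.
- For any other block $w$, use the constant 111. The gap content is $h(w)$.

Each content ends with 0 and does not contain the constant after it, so it is legal. Thus the pattern matches $x$. It has $2f+3(B+1)+2(v-f)=K$ constant symbols, so it also matches $1^K$, with every gap empty.

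For each dictionary word $w$, some gap has content $h(w)$ in $x$. By Lemma 2 a sequence of these gaps produces $h(W)$ from the first input. The same sequence produces $\lambda$ from the second.

(2) *From a Program to an Assignment.* Suppose that $G\Rightarrow R$ agrees with both examples. The second example shows that the constants of $G$ consist of 1s and that $R$ contains no letters. So $h(W)$ is a concatenation of gap contents from $x$. Every nonempty content $\alpha$ has two properties.

- (a) It is followed by a constant $1^\rho$. By legality, $\alpha$ ends with 0 and does not contain $1^\rho$.
- (b) If it begins with 1, then it is not at the start of $x$, so it is preceded by a constant and hence by a 1.

LEMMA 3. *Suppose that a nonempty gap content $\alpha$ is a prefix of $h(W')$, where $W'$ is a suffix of $W$. Then $\alpha=h(u)$ for a prefix $u$ of $W'$, and the gap starts where some encoded block $h(w)$ starts. Either $u=w$, or $w=a_ib_i$ and $u=a_i$ for some $i$.*

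PROOF. Call a maximal run of 1s in $x$ *long* if its length is at least two. A long run either contains a separator or is the marker of a heavy token that is not first in its block.

The string $\alpha$ begins with 1. By (b) it starts inside a long run, after the first symbol of that run. By (a) we have $\rho\ge2$, so $\alpha$ ends with a 0 immediately before a long run. It does not contain 111, so it cannot cross a separator. Consequently
$$\alpha=1^r\,\nu(e)\,h(u'),$$
where $e$ is a token and $eu'$ is a substring of one block $w$.

Compare this with $h(W')$. Since names have equal length and begin with 0, the first token of $W'$ is $e$, and $1^r$ is its whole marker. This marker is preceded in $x$ by a 1, which happens only for the first token of a block. So $u=eu'$ is a prefix of $w$, and $\alpha=h(u)$ starts where $h(w)$ does. Since $h$ is a prefix code, $u$ is a prefix of $W'$.

If $u\ne w$, the run following $\alpha$ is a marker, so $\rho=2$. By (a), $u$ has no heavy token. Every $U_{jr}$ and $V_{jr}$ begins with a heavy token, so $w=a_ib_i$ and $u=a_i$. ∎

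Gaps occupy disjoint parts of $x$, so at most one nonempty gap starts where the encoded block $h(a_ib_i)$ starts. Make variable $i$ true if there is such a gap with content $h(a_i)$, and false otherwise. Applying Lemma 3 to the nonempty factors of $h(W)$ from left to right factors $W$ over the dictionary of this assignment. By Lemma 2 the assignment satisfies the formula. The examples can be built in polynomial time, so Theorem 1 is proved. ∎

## 5. INSERTING THE GAPS

### 5.1 Whole and Broken Code Words

Both of our reductions to gap insertion use the same encoding. Take the integers $1,\dots,\omega$ as letters, and call $\beta=\omega+1$ the *blank*. Define the *code word* $\langle i\rangle=10^i1$. For a word $z$ without blanks, and a nonempty word $u$ that may contain them, put

$$\langle z\rangle=\langle z_1\rangle\langle z_2\rangle\cdots,\qquad [u]=0^\beta\langle u_1\rangle\,0^\beta\langle u_2\rangle\cdots .$$

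The constant string will have the form $\langle z\rangle$, and the samples the form $[u]$. Since one starts with 1 and the other with 0, a gap insertion must begin with a gap. It is therefore a division of $\langle z\rangle$ into nonempty *pieces*, with one gap before each piece.

The string $[u]$ does not contain 11, so there must be a cut between any two consecutive code words. Each code word is thus either *whole*, forming one piece, or *broken* into at least two.

LEMMA 4. *Let $i\le\omega$. The string $\langle i\rangle$ occurs in $[u]$ only as the code word of an occurrence of $i$ in $u$. The pieces of a broken $\langle i\rangle$ embed both in $\langle i\rangle$ and in $\langle\beta\rangle$.*

PROOF. An occurrence of $\langle i\rangle$ requires a maximal run of exactly $i$ zeros, which gives the first statement. The pieces of $\langle i\rangle$ plainly embed in $\langle i\rangle$. To embed them in $\langle\beta\rangle$, place the first piece as a prefix and the concatenation of the others as a suffix. ∎

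### 5.2 Gap Insertion Is NP-Complete

THEOREM 2. *Deciding whether a string $c$ and a set $S$ have a gap insertion is NP-complete. This holds over $\{0,1\}$, and even when $c$ is the unique longest common subsequence of $S$.*

PROOF. The positions of the gaps are a certificate. For hardness, take a 3-SAT formula with $v$ variables. Let the letters $2i-1$ and $2i$ stand for the two literals of variable $i$. Put $\omega=2v+1$, and let $z$ be the word $1,2,\dots,\omega$. For a set $T$ of letters, let $z_T$ be $z$ with the letters of $T$ replaced by blanks.

Let $c=\langle z\rangle$, and let $S$ contain

- the sample $[z_T\,z]$ for each clause, where $T$ is its set of literals;
- the sample $[z_{\{2i-1,\,\omega\}}\;z_{\{2i\}}]$ for each variable $i$.

We refer to the encodings of the two words in a sample as its first and second *halves*.

Suppose that a gap insertion exists. In the sample of variable $i$, the string $\langle 2i-1\rangle$ occurs only in the second half and $\langle 2i\rangle$ only in the first. So these two code words are not both whole. If all the literals of a clause were broken, then by Lemma 4 all the pieces would embed in the first half of its sample. By Lemma 1 the pattern would not match that sample. Hence the whole literals are consistent and include one from every clause, and the formula is satisfiable.

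Conversely, take a satisfying assignment. Keep $\langle\omega\rangle$ and the true literals whole, and break the false literals.

In a clause sample the pieces embed in the second half, so the leftmost embedding exists. It must put a true literal of the clause in the second half. It must then put $\langle\omega\rangle$ there too, at the very end.

In the sample of variable $i$, the pieces embed in the second half if $\langle2i\rangle$ is broken. Otherwise $\langle 2i-1\rangle$ is broken, and we can put $\langle\omega\rangle$ in the second half and all other pieces in the first. In both cases the leftmost embedding exists, and $\langle\omega\rangle$ occurs only at the end of the sample. By Lemma 1 the pattern matches all of $S$.

Finally, Lemma 4 shows that $c$ is a subsequence of the first half of every sample. Adding $c$ to $S$ therefore makes it the unique longest common subsequence. This does not change the answer, since every pattern $G$ matches $c(G)$. ∎

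On these instances Nix's pairwise LCS heuristic returns exactly $c$, so they are instances that his first stage can pass to his second.

## 6. SYNTHESIS FROM A FIXED NUMBER OF SAMPLES

### 6.1 A Faster Descriptive Pattern Algorithm

THEOREM 3. *For each fixed $n\ge2$, a descriptive gap pattern for $n$ strings of length at most $l$ can be found, or shown not to exist, in time $O(l^n\log^{n+1}l)$. For each fixed $n\ge1$, the same is true of a gap insertion with the fewest gaps, in time $O(l^{n+1}\log^{n+2}l)$.*

The algorithm is a dynamic program on tuples of positions. The difficulty is to enforce legality without spending further factors of $l$.

Index strings from 0, and let $x[a,b)$ denote the symbols in positions $a,\dots,b-1$. For $1\le L\le|x|-a$, let $\pi_x(a,L)$ be the largest $u<a$ with $x[u,u+L)=x[a,a+L)$, or $-1$ if there is none. This is nonincreasing in $L$. Call $L$ a *breakpoint* of $a$ if $L=1$ or $\pi_x(a,L)\ne\pi_x(a,L-1)$.

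The next lemma restates the bound on closed repeats of Badkobeh et al. [5] and Kosolobov [11]. We include a proof along the lines of [11].

LEMMA 5. *The positions of a string of length at most $l$ have at most $l+2l\log_2l$ breakpoints in total.*

PROOF. Let $L\ge2$ be a breakpoint of $a$, and put $u=\pi_x(a,L-1)$. Then $u\ge0$. The positions $u$ and $a$ are neighbors in the sorted list of occurrences of $x[a,a+L-1)$, and these two occurrences are followed by different symbols. So for at least one of the two positions, extending the substring there from length $L-1$ to length $L$ at least halves its number of occurrences. Charge the breakpoint to that position.

A position is charged at most twice for each $L$, once for each neighbor, and for at most $\log_2l$ values of $L$. ∎

PROOF OF THEOREM 3. No pattern matches $\lambda$, so assume that the samples $x_1,\dots,x_n$ are nonempty. Give a pattern $G$ with $k$ gaps the cost $k-(l+1)|c(G)|$. Since $0\le k\le l$, the matching patterns of least cost are the descriptive ones.

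For a tuple $q$ with $0\le q_t\le|x_t|$, let $C(q)$ be the least cost of a pattern matching all the prefixes $x_t[0,q_t)$, or $\infty$ if there is none. Set $C(0,\dots,0)=0$, representing an empty $s_0$. We want $C(|x_1|,\dots,|x_n|)$.

For a tuple $a$, let $\operatorname{lcp}(a)$ be the length of the longest common prefix of the suffixes $x_t[a_t,|x_t|)$. Write $a+L$ for the result of adding $L$ to every coordinate. For $1\le L\le\operatorname{lcp}(a)$ define

$$\operatorname{Box}(a,L)=\{p:\ \pi_{x_t}(a_t,L)<p_t\le a_t\text{ for all }t\}.$$

The contents $x_t[p_t,a_t)$ are all legal before the constant $x_1[a_1,a_1+L)$ exactly when $p$ is in this box. Removing the last gap and constant from a pattern shows that $C(q)$ is the minimum of the following candidates:

- (i) $-(l+1)L$, if $q=(L,\dots,L)$ and $0\le L\le\operatorname{lcp}(0,\dots,0)$;
- (ii) $1-(l+1)L+\min\{C(p):p\in\operatorname{Box}(a,L)\}$, whenever $q=a+L$ and $1\le L\le\operatorname{lcp}(a)$.

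Figure 1 evaluates this recurrence. The auxiliary entry $J(q)$ holds the best candidate of type (ii), shifted by $(l+1)q_1$.

```
Set every entry of C and J to ∞;
For each tuple a, in lexicographic order:
    C(a) := minimum of J(a) − (l+1)·a₁ and candidate (i), if any;
    For each L ≤ lcp(a) that is a breakpoint of some coordinate of a:
        μ := minimum of C over Box(a,L);
        Lower J(a+L), …, J(a+lcp(a)) to at most 1 + μ + (l+1)·a₁.
```

Fig. 1. The descriptive pattern algorithm.

Every point of $\operatorname{Box}(a,L)$ has been evaluated when the box is queried, and every update goes to a later tuple. The boxes grow with $L$, so each finite value written to $J$ is the shifted cost of an actual pattern. The box changes only at a breakpoint of some coordinate, so every candidate of type (ii) is written. Thus the algorithm computes $C$. Recording where each minimum is attained recovers the pattern.

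The common prefix lengths of all pairs of suffixes can be tabulated in time $O(l^2)$. They give $\operatorname{lcp}(a)$ in constant time. They also give all the values $\pi$ and all breakpoints in time $O(l^2)$, by scanning leftward from each position.

Store $C$ in an $n$-dimensional segment tree, which has size $O(l^n)$ and supports point updates and box minima in time $O(\log^nl)$. Store each diagonal of $J$ in a one-dimensional segment tree, which supports lowering an interval and reading a point in time $O(\log l)$. By Lemma 5 the inner loop is executed $O(l^{n-1}\cdot l\log l)$ times in all. This gives the first bound.

For gap insertion we may assume $|c|\le l$. Run the algorithm on the $n$ samples together with $c$. A pattern matching $c$ has at most $|c|$ constant symbols, with equality only when $c(G)=c$. So a gap insertion exists exactly when the algorithm returns a pattern with $|c|$ constant symbols, and that pattern then has the fewest gaps. ∎

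For two samples, the time for a descriptive pattern falls from $O(l^7\log l)$ to $O(l^2\log^3l)$.

### 6.2 Matching Lower Bounds

THEOREM 4. *Fix $n\ge1$ and $\varepsilon>0$, and assume $H_{n+1}$. Over $\{0,1\}$, neither of the following can be done in time $O(l^{n+1-\varepsilon})$:*

1. *finding the fewest gaps in a gap insertion for $n$ samples, even when one is promised to exist;*
2. *finding a descriptive gap pattern for $n+1$ samples, even when one sample is a subsequence of all the others.*

Take an instance of the formula problem with lists numbered $0,\dots,n$. Let $v_{t,i}$ be the $i$th vector of list $t$, with $i$ read modulo $N$. We first construct an LCS instance, using the plan of vector gadgets and selection gadgets from [1, 7] and its extension to formulas in [2, 3]. We need an additional property: the witnessing subsequence must never skip a long stretch of the first string. We therefore give the construction in full.

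LEMMA 6. *Put $A=2m^2$. One can construct in polynomial time an integer $d\ge1$ and, for each vector $v$ of each list $t$, a word $V_t(v)$ of length at most $A$, all over an alphabet of $O(m)$ letters, with the following property. The LCS length of $V_0(v_0),\dots,V_n(v_n)$ is $d$ if the vectors $v_0,\dots,v_n$ satisfy the formula, and $d-1$ otherwise.*

PROOF. We first build words $Q_t=Q_t(v_t)$ whose LCS length is at most $d$, with equality exactly when the formula is true. We use induction on the formula, giving disjoint alphabets to the two subformulas of a gate.

For a leaf take $d=1$ and a new letter. The word $Q_t$ is empty if the leaf reads list $t$ and is false on $v_t$. Otherwise it is that letter.

For an AND gate take $Q_t=Q_t'Q_t''$ and $d=d'+d''$. The LCS lengths add.

For an OR gate, say with $d'\le d''$, first append $d''-d'$ copies of a new letter to every $Q'_t$. Then take $d=d''$, $Q_0=Q_0'Q_0''$, and $Q_t=Q_t''Q_t'$ for $t\ge1$. The opposite orders prevent a common subsequence from using both parts, so the LCS length is the larger of the two.

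By induction $d\le m$ and $|Q_t|\le m^2$. Finally, with a new letter $f$, put $V_0=f^{d-1}Q_0$ and $V_t=Q_tf^{d-1}$ for $t\ge1$. The LCS length becomes the larger of its old value and $d-1$. ∎

Take new letters $e_1,\dots,e_n$ and $\#$, and put $D=nA$. Let $E_0=e_1^{2A}\cdots e_n^{2A}$. For $t\ge1$, obtain $E_t$ from $E_0$ by shortening $e_t^{2A}$ to $e_t^A$. Define

$$Z_0=\prod_{j=1}^{3N}\bigl(X_j\,\#^D\bigr),\qquad Z_t=\prod_{j=1}^{4N}\bigl(E_t\,V_t(v_{t,j})\,\#^D\bigr)\quad(1\le t\le n).$$

Here $X_j=V_0(v_{0,j})$ for the *middle* indices $N<j\le2N$, and $X_j=E_0$ for the other $2N$ indices, which we call *outer*. Each parenthesized factor is a *round*. Put $\Lambda=6ND+N(d-1)$.

LEMMA 7. *If no choice of vectors satisfies the formula, every common subsequence of $Z_0,\dots,Z_n$ has length at most $\Lambda$. If some choice does, there is a common subsequence of length at least $\Lambda+1$ that uses every $\#$ of $Z_0$.*

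PROOF. Suppose that no choice satisfies the formula. Fix a common subsequence and its positions in all the strings. Let $\Delta$ be its number of letters $\#$, and let $w_j$ be the part taken from $X_j$. For $t\ge1$, let $\sigma_{jt}$ count the runs $\#^D$ of $Z_t$ that lie between the first and last letters of $w_j$. If $w_j$ is empty, let $\sigma_{jt}=0$.

These runs are unused, and they are distinct for distinct $j$. Hence $\Delta+D\sum_j\sigma_{jt}\le4ND$ for each $t$. Averaging over $t$ gives

$$\Delta+A\sum_{j,t}\sigma_{jt}\le4ND. \tag{1}$$

For outer $j$, the word $w_j$ has at most $A(1+\sigma_{jt})$ letters $e_t$, so
$$|w_j|\le D+A\sum_t\sigma_{jt}.$$
For middle $j$ we have
$$|w_j|\le d-1+A\sum_t\sigma_{jt}.$$
This follows from Lemma 6 when all the $\sigma_{jt}$ are zero, and from $|w_j|\le A$ otherwise. Summing over $j$ and using (1) bounds the total length by $2ND+N(d-1)+4ND=\Lambda$.

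Now suppose that $v_{0,i_0},\dots,v_{n,i_n}$ satisfy the formula, where $1\le i_0\le N$. For $t\ge1$ choose $r_t\in\{0,\dots,N-1\}$ with $i_0+r_t\equiv i_t\pmod N$. Divide the rounds of $Z_t$ into $3N$ consecutive groups. The first $r_t$ groups and the last $N-r_t$ groups have two rounds each, and the others have one. Match round $j$ of $Z_0$ against group $j$ of every $Z_t$ as follows.

- Match $\#^D$ to the last such run of each group. This contributes $3ND$ letters in all.
- For outer $j$, match $e_1^{A\gamma_1}\cdots e_n^{A\gamma_n}$, where $\gamma_t$ is the number of rounds in group $j$ of $Z_t$. This word is a subsequence of $E_0$ and of each $E_t^{\gamma_t}$. The outer groups of each $Z_t$ contain $3N$ rounds, so the contribution is $3ND$ in all.
- For middle $j$, match an LCS of the vector words, which has at least $d-1$ letters. For $j=N+i_0$ the group in $Z_t$ is round $N+i_0+r_t$, which holds $v_{t,i_t}$, so this LCS has $d$ letters.

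The total is at least $\Lambda+1$. ∎

PROOF OF THEOREM 4. Number the letters used so far $1,\dots,\omega-1$, and use the encoding of Section 5.1. For $t\ge1$, obtain $u_t$ from $Z_t$ by inserting $2D$ blanks before every letter. Put

$$c=\langle Z_0\,\omega\rangle,\qquad x_t=[u_t\,\omega]\quad(1\le t\le n).$$

In any gap insertion, the letters of $Z_0$ whose code words are whole form a common subsequence of $Z_0,\dots,Z_n$, by Lemma 4. Every other letter of $Z_0$ costs at least two gaps, and $\omega$ costs at least one. So if no choice of vectors satisfies the formula, at least $2|Z_0|-\Lambda+1$ gaps are needed.

Conversely, let $w$ be a common subsequence that uses every $\#$ of $Z_0$. It uses the last letter of $Z_0$, and since $|X_j|\le2D$, it never skips more than $2D$ consecutive letters. Keep $\langle\omega\rangle$ and the code words of the letters of $w$ whole, and break each other code word in two. The pieces embed in $x_t$: each stretch of skipped letters goes into the blanks just before the next letter of $w$. Since $\langle\omega\rangle$ occurs only at the end of $x_t$, Lemma 1 shows that this is a gap insertion. It has $2|Z_0|-|w|+1$ gaps.

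Taking $w=\#^{3ND}$ shows that a gap insertion always exists. By Lemma 7, there is one with at most $2|Z_0|-\Lambda$ gaps exactly when some choice of vectors satisfies the formula.

The strings have length $N(nm)^{O(1)}$ and can be built within the same time bound. An $O(l^{n+1-\varepsilon})$ algorithm would therefore contradict $H_{n+1}$, which proves the first part. For the second part, add $c$ to the samples. Since a gap insertion exists, $c$ is a subsequence of the other samples, and the descriptive patterns are exactly the gap insertions with the fewest gaps. ∎

The reduction is polynomial in $n$ as well, so it has a consequence that needs no hypothesis.

COROLLARY. *Over $\{0,1\}$, minimizing the number of inserted gaps is NP-hard, and is W[2]-hard with the number of samples as parameter, even when a gap insertion is promised to exist.*

PROOF. Deciding whether a graph has a dominating set of size at most $n+1$ is NP-hard, and is W[2]-hard with parameter $n$ [9]. Let each of the $n+1$ lists consist of the indicator vectors of the closed neighborhoods, and use the formula $\bigwedge_u\bigvee_t v_t[u]$, where $u$ ranges over the vertices. ∎

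### 6.3 Replacement Expression Synthesis

In the last stage the pattern is given, along with $n$ inputs that it matches and $n$ outputs. Each of its $k$ gaps supplies a *tile*, the $n$-tuple of its contents. Each letter $a$ supplies the constant tile $(a,\dots,a)$. A replacement expression exists exactly when the tuple of outputs is a componentwise concatenation of tiles. Nix finds one in time $O(k^nl^n)$ [15, Theorem 7].

THEOREM 5. *Fix $n\ge2$ and $\varepsilon>0$, and assume $H_n$. Over $\{0,1\}$, the existence of a replacement expression for $n$ examples cannot be decided in time $k^{O(1)}l^{n-\varepsilon}$.*

The proof stores a machine state in the offset at which a tile ends. A similar device is used for the Word Break problem in [6].

PROOF. Number the lists $1,\dots,n$, and number the leaves $1,\dots,m$ from left to right. Evaluate the formula from left to right, omitting a right subformula whenever the left one decides the gate. After leaf $i$ returns the value $b$, what happens next depends only on $i$ and $b$. The evaluation rejects, accepts, or proceeds to a later leaf. Let $\operatorname{next}(i,b)$ be that leaf, or $m+1$ for acceptance. Leave it undefined for rejection.

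The *record* of a vector of list $t$ has a letter $(i,b)$ for each leaf $i$ that reads list $t$, in increasing order of $i$, where $b$ is the value of the leaf on that vector. *Tape* $t$ consists of the records of list $t$, separated by $\#$. Consider a nondeterministic machine with states $0,\dots,m+1$, a one-way head on each tape, and these moves:

- Pass one letter on one tape without changing state. The letter may be $\#$ only in states $0$ and $m+1$.
- Go from state 0 to state 1 without reading.
- In state $i$, pass a letter $(i,b)$ and go to state $\operatorname{next}(i,b)$, if this is defined.

States never decrease, and in states $1,\dots,m$ each head stays within one record. So the machine can go from state 0 to state $m+1$ and consume all its tapes exactly when some choice of vectors satisfies the formula.

Take new letters $o_1,\dots,o_{m+1}$. For $q\le q'$ write $\mu(q,q')=o_{q+1}\cdots o_{q'}$, and let $\mu=\mu(0,m+1)$. Obtain $Y_t$ from tape $t$ by putting $\mu$ before each letter and at the end. Give each move from state $q$ to state $q'$ a tile. Its component is $\mu(q,m+1)\,e\,\mu(0,q')$ on a tape where the letter $e$ is passed, and $\mu(q,q')$ on every other tape.

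Say that a partial tiling of $(Y_1,\dots,Y_n)$ is *in state $q$* if, on every tape, it ends after exactly $q$ letters of some copy of $\mu$. The empty tiling is in state 0, and a complete tiling is in state $m+1$. Every tile has a nonempty component whose first letter identifies the source state $q$ of its move: this letter is $o_{q+1}$ if $q\le m$, and a tape letter if $q=m+1$. So a partial tiling in state $q$ can be extended by exactly the tiles of the moves then available, and the extension is in the new state of the move. Hence a complete tiling exists exactly when some choice of vectors satisfies the formula.

It remains to pass to two letters and supply a pattern. Number all the letters $1,\dots,M$. Encode letter $e$ as $0\,0^e10^{M+1-e}$ in the first component, and as $1\,0^e10^{M+1-e}$ in the others. The outputs are the encoded $Y_t$. All these codes have equal length, so a tiling by encoded tiles always stops at code boundaries. There the next symbols of the first two outputs are different, or one is missing. Thus no constant tile can ever be used.

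Let the encoded tiles be $(\alpha_{i1},\dots,\alpha_{in})$ for $i=1,\dots,k$. Use the pattern $g_1\,11\,g_2\,11\cdots g_k\,11$ and the inputs $\alpha_{1t}\,11\,\alpha_{2t}\,11\cdots\alpha_{kt}\,11$. No $\alpha_{it}$ contains 11 or ends with 1, so the gaps supply exactly the intended tiles.

For fixed $n$ we have $k=O(m^2)$, and both $l$ and the construction time are $Nm^{O(1)}$. An algorithm with the stated running time would contradict $H_n$. ∎

## 7. CONCLUSION

Nix chose to find the pattern before the replacement, and to insert gaps heuristically. Our results support both choices. Finding pattern and replacement together is NP-complete as soon as there is a second example, and deciding whether gaps can be inserted at all is NP-complete when the number of samples is unbounded.

For a fixed number of samples, exact pattern synthesis is much cheaper than the earlier bounds suggest. Under the hypotheses of Section 2, the exponents of $l$ for descriptive patterns, gap insertion, and replacement expressions are exactly $n$, $n+1$, and $n$, where the last allows a factor polynomial in the number of gaps.

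The main limitation of the lower bounds on exponents is that they are conditional. A second is that our hard instances need many gaps, while the programs that users want usually have few. We do not know whether a program with $k$ gaps can be found from two examples in time $f(k)\,l^{O(1)}$. We also leave open how well the number of inserted gaps can be approximated when an insertion is known to exist.
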